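# Two Linear Views Make Infinite-Label Learning Bilinear or Planar: A Dimension-Free Theorem for Smoothed and Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot tagging commonly scores a data point $x$ against the semantic code $\lambda$ of a label by a bilinear form. The theory of infinite-label learning bounds the cost of estimating this form. We ask why a good one should exist. Suppose that each label is approximately a halfspace of the data, and that the labels of each data point are approximately a halfspace of the codes. The halfspaces pass through the origin and are otherwise arbitrary. We prove that relevance is then close to $\operatorname{sgn}\langle Vx,\lambda\rangle$ for a single matrix $V$, or else close to a rule that reads only two linear features of the data. The exception cannot be removed.

We assume that $x$ and $\lambda$ are independent and that $x$ has regular marginals, as centered log-concave distributions and Gaussian-smoothed distributions with bounded second moments do. For Gaussian-smoothed sub-Gaussian codes, an error $\varepsilon$ in the two views gives an error $O(\varepsilon^{c})$ in the conclusion. For centered log-concave codes it gives $O(\exp(-c\log^{1/7}(1/\varepsilon)))$. The constants depend on the regularity of the distributions but on neither dimension. Outside the exception, this yields an absolute error bound for infinite-label learning without assuming a bilinear target.

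## 1 Introduction

Zero-shot learning predicts labels that were absent from training by describing every label with a vector of semantic codes [2, 3]. Zhang, Acharyya, Liu, and Gong [1] formalized its multi-label version as *infinite-label learning*. Like many zero-shot methods [4, 5], they use a bilinear score, deciding the relevance of a label $\lambda\in\mathbb R^n$ to a data point $x\in\mathbb R^d$ by $\operatorname{sgn}\langle Vx,\lambda\rangle$. They show that when $M$ data points are annotated with $L$ seen labels, the risk of such a rule exceeds its training error by at most $\widetilde O(\sqrt{d/M}+\sqrt{n/L})$.

This leaves open whether any matrix $V$ has small risk. The features may come from a vision network and the codes from a text corpus, with no joint training. There is no evident reason for a linear map to connect them. Indeed, [1] makes its conclusions conditional on suitable codes, and proposes replacing $Vx$ by a neural network as an alternative.

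Two apparently weaker properties are familiar. One is that individual labels can be recognized by linear classifiers on good features. The other is that the labels relevant to a data point can be separated from the rest by a hyperplane in code space. A ranking version of the latter was observed for word vectors in [6]. Neither property restricts how the hyperplane changes from one label, or one data point, to another.

We show that the two properties together force the bilinear model, unless the label classifiers essentially span a plane. The result allows errors in both properties, and its bounds do not depend on $d$ or $n$. In this setting, codes are suitable for bilinear zero-shot learning precisely when two ordinary families of linear classification problems can be solved accurately. Moreover, a network that chooses the hyperplane in code space must then be nearly linear, up to the length of its output.

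We need independent data and codes, regular marginals for the data, and smoothed or centered log-concave codes. As in [1], the classifiers have no intercepts. The exponents in our proof are large, so the theorem should be read as a structural statement and not as a numerical estimate.

Section 2 discusses related work, and Section 3 states the problem. Section 4 gives the theorem and its proof, with one construction deferred to the supplementary material. Section 5 draws consequences for learning, and Section 6 concludes.

## 2 Related work

Estimation from a grid of data points and labels is now well understood. Coregliano and Malliaris [7] and Holzman, Moran, and Shlimovich [8] characterize learnability and uniform convergence in product spaces through the VC dimension of slices. These results compare a learner with a given hypothesis class. Our subject is the approximation error of the bilinear class.

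Identifiability theory shows that, under diversity conditions, models with the same output probabilities or similarity scores have linearly related representations [9, 10]. Nielsen et al. [11] show that small Kullback–Leibler divergence does not suffice for an approximate version, and they obtain one from closeness of log-likelihoods. Other explanations of linear structure start from compositional generalization [12], or from neural collapse and contrastive training [13]. We assume only that binary decisions usually agree, and in exchange we restrict the distributions.

The exact ancestor of our result is the fundamental theorem of projective geometry; see [14]. Gilboa and Schmeidler [15] derive a related matrix representation of rankings from exact convexity and diversity axioms. Kollár et al. [16] prove a probabilistic version of the fundamental theorem over finite fields. Cuesta and Wolf [17] study maps that almost preserve transition probabilities, for which the uniform distance to linearity can grow with the dimension. In form, our theorem resembles bivariate low-degree testing [18], with halfspaces in place of polynomials. We know of no earlier dimension-free theorem of this kind for halfspaces, even for Gaussian distributions.

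Two ideas in the proof are classical. Conflicting decompositions of one vector obstruct linear separation, as in Scott's cancellation conditions [19]. Three families of parallel lines determine an additive scale, as in the theory of nets [20]. Our main technical step is to build the decompositions out of typical codes in high dimension.

## 3 Two views of infinite-label learning

### 3.1 Problem statement

Let $x\in\mathbb R^d$ and $\lambda\in\mathbb R^n$ be independent, and let $y^\star(x,\lambda)\in\{-1,+1\}$ be the noiseless relevance. The distance between two rules is
$$\operatorname{dist}(h,h')=\mathbb P\big(h(x,\lambda)\ne h'(x,\lambda)\big).$$
All maps are measurable, $\operatorname{sgn}0=0$, and $|\cdot|$ is the Euclidean norm. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

**Table 1: Three models of relevance.**

| Model | Rule | Free parameter |
|---|---|---|
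| Classifier view | $\operatorname{sgn}\langle x,g(\lambda)\rangle$ | any map $g$ from codes to unit vectors in $\mathbb R^d$ |
| Code view | $\operatorname{sgn}\langle f(x),\lambda\rangle$ | any map $f$ from data to unit vectors in $\mathbb R^n$ |
| Bilinear | $\operatorname{sgn}\langle Vx,\lambda\rangle$ | a matrix $V\in\mathbb R^{n\times d}$ |

Fix $f$ and $g$ as in Table 1, and put
$$a(x,\lambda)=\langle f(x),\lambda\rangle,\qquad b(x,\lambda)=\langle x,g(\lambda)\rangle,\qquad \varepsilon=\operatorname{dist}(\operatorname{sgn}a,\operatorname{sgn}b).$$
If the two views approximate $y^\star$ with errors $\varepsilon_1$ and $\varepsilon_2$, then $\varepsilon\le\varepsilon_1+\varepsilon_2$. An accurate bilinear rule supplies both views. Our problem is the converse.

### 3.2 Planar rules

Call a rule *planar* if it equals $\operatorname{sgn}\langle x,g'(\lambda)\rangle$, where all the vectors $g'(\lambda)$ lie in one subspace of dimension at most two. Such rules obstruct the converse.

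Let $x$ and $\lambda$ be standard Gaussian in $\mathbb R^2$, with polar angles $\theta$ and $\phi$. Set
$$y^\star=\operatorname{sgn}\cos(\psi(\theta)-\phi),\qquad \psi(\theta)=\theta+\tfrac18\sin4\theta .$$
The map $\psi$ is increasing and satisfies $\psi(\theta+\pi)=\psi(\theta)+\pi$, so both views are exact. It fixes all multiples of $\pi/4$ without being the identity, so no linear map induces it. Thus $y^\star$ is not bilinear. By compactness of the unit sphere of matrices, it has positive distance from the bilinear class.

## 4 A rigidity analysis

We use two assumptions, with a parameter $K\ge2$. All the classes of rules above are preserved by invertible linear changes of coordinates, so it is enough that the assumptions hold after such changes.

**Assumption A: regular data.** For every unit vector $u$, the variable $\langle x,u\rangle$ has second moment at most $K$ and density at most $K$. For every $k$-dimensional subspace $E$, the density of $\Pi_Ex$ is at least $K^{-k}$ on the ball of radius $1/K$ about the origin.

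**Assumption B: smoothed or log-concave codes.** One of the following holds.

- **B1.** $\lambda=\mu+z$, where $z\sim\mathcal N(0,I_n)$ and $\mu$ is any independent random vector with $\mathbb E\exp(\langle\mu,u\rangle^2/K)\le2$ for all unit $u$.
- **B2.** $\lambda$ is log-concave and isotropic, that is, it has mean zero and identity covariance.

We use the following standard facts [21, Section 5]. Linear images of log-concave distributions are log-concave. An isotropic log-concave density in $\mathbb R^k$ is at least $2^{-8k}$ on the ball of radius $1/9$. In one dimension it is at most $1$, and its mass outside $[-t,t]$ is at most $e^{1-t}$.

In particular, isotropic log-concave data satisfy Assumption A with $K=256$. The assumption also covers $x=x^\circ+z$, where $z$ is independent standard Gaussian noise and $\mathbb E\langle x^\circ,u\rangle^2\le K_0$ for all unit $u$. Here $K$ depends only on $K_0$, because Jensen's inequality bounds the $k$-dimensional densities on the unit ball below by $(2\pi)^{-k/2}e^{-1-kK_0}$. Thus the data and the codes may both be uncentered mixtures with any number of components.

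**Theorem 1.** *Under Assumptions A and B, there is a constant $C$, depending only on $K$, with the following property. Let $0<\delta\le1/2$, and suppose that*
$$\varepsilon\le\delta^{C}\ \text{ in case B1},\qquad \varepsilon\le\exp\!\big(-C\log^7(1/\delta)\big)\ \text{ in case B2}.\tag{1}$$
*Then at least one of the following holds.*

*(i) Some matrix $V$ satisfies $\operatorname{dist}(\operatorname{sgn}a,\operatorname{sgn}\langle Vx,\lambda\rangle)\le\delta$. Moreover, with probability at least $1-\delta$, we have $Vx\neq0$ and $\big|f(x)-Vx/|Vx|\big|\le\delta$.*

*(ii) The rule $\operatorname{sgn}a$ is within distance $\delta$ of a planar rule.*

If the scores $a$ and $b$ were equal, linear regression would give $V$. We know only their signs. To recover magnitudes, we examine the labels whose codes are linear combinations of three random codes. The difficulty is that the hypothesis says nothing directly about these labels. In a high-dimensional cube, for example, the sum of two uniform points is atypical under every rescaling.

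Lemma 1 decomposes such combinations into typical codes. Lemma 2 deduces that the combinations have linear classifiers, and Lemma 3 converts this into information about ratios of scores.

Below, implied constants depend only on $K$. The parameters $\rho,\omega,1/H,\delta$ are taken below a small constant depending on $K$. For $\delta$, this only changes $C$.

Under Assumption B, each $\langle\lambda,u\rangle$ with $|u|=1$ has density at most $1$, second moment at most $2K$, and third absolute moment $O(1)$. For $w=x$ or $w=\lambda$, if $|u|=1$ and $|u-u'|\le r\le1$, then
$$\mathbb P\big(\operatorname{sgn}\langle w,u\rangle\ne\operatorname{sgn}\langle w,u'\rangle\big)\le4K\sqrt r.\tag{2}$$
Indeed, disagreement requires $|\langle w,u\rangle|\le\sqrt r$ or $|\langle w,u-u'\rangle|\ge\sqrt r$.

Let $\lambda_0,\lambda_1,\lambda_2$ be independent codes. Write $g_j=g(\lambda_j)$, $a_j=a(x,\lambda_j)$, and $b_j=b(x,\lambda_j)$, and collect the scores in vectors $\mathbf a,\mathbf b\in\mathbb R^3$.

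### 4.1 Decomposing a combination of codes

**Lemma 1.** *Let $c\in\mathbb Z^3\setminus\{0\}$ satisfy $\|c\|_\infty\le1/\rho$. Put $v=\sum_jc_j\lambda_j$ and $\ell=\log(1/\rho)$. There are nonzero numbers $w_1,\dots,w_k$ and random vectors $\xi_1,\dots,\xi_k$, each distributed as $\lambda$, such that $v=\sum_lw_l\xi_l$ and the following holds. For any fixed unit vectors $f_1,f_2,f_3$, let*
$$\mathcal A=\big\{\operatorname{sgn}\langle f_i,w_l\xi_l\rangle=\operatorname{sgn}\langle f_i,v\rangle\ \text{ for all }i,l\big\}.$$
*Then every event $\mathcal B$ determined by $\lambda_0,\lambda_1,\lambda_2$ satisfies*
$$\mathbb P(\mathcal A\cap\mathcal B)\ge p\,\big(\mathbb P(\mathcal B)-\rho\big).$$
*In case B1, $k\le3$ and $p=\rho^{O(1)}$. In case B2, $k=O(\ell^2)$ and $p=\exp(-O(\ell^5))$.*

The $\xi_l$ need not be independent. It matters that their construction does not depend on the $f_i$.

*Proof.* Let $\Pi$ project onto the span of the $f_i$. Each $\langle f_i,v\rangle$ has density at most $1$. Hence, except with probability $\rho/4$,
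$$|\langle f_i,v\rangle|\ge\rho/24\qquad(i=1,2,3).\tag{3}$$

In case B1, write $\lambda_j=\mu_j+z_j$, with $j$ ranging over the support of $c$. Draw $(z'_j)$ afresh from the conditional law of $(z_j)$ given $\sum_jc_jz_j$. Set $\xi_j=\mu_j+z'_j$ and $w_j=c_j$. The marginal laws and the weighted sum are as required.

Except with probability $\rho/4$, all $|\Pi\mu_j|$ and $|\Pi z_j|$ are $O(\sqrt\ell)$. Condition on values of the $\mu_j,z_j$ for which this and (3) hold, and set
$$t_j=\operatorname{sgn}(c_j)\,\Pi v/\|c\|_1 .$$
The vector $(\Pi z'_j)_j$ is a standard Gaussian in dimension at most nine, conditioned to lie in an affine subspace. That subspace contains $(t_j-\Pi\mu_j)_j$, which has norm $O(\sqrt\ell)$. Therefore, with conditional probability at least $\rho^{O(1)}$, we have $|\Pi\xi_j-t_j|\le\rho^2/100$ for all $j$. Since $|\langle f_i,t_j\rangle|\ge\rho^2/72$, this implies $\mathcal A$. Integrating over $\mathcal B$ proves the claim.

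The supplementary material proves case B2. ∎

### 4.2 Combinations of codes have linear classifiers

Call a triple $(\lambda_0,\lambda_1,\lambda_2)$ *$\omega$-separable* if, for every nonzero $c\in\mathbb Z^3$ with $\|c\|_\infty\le1/\omega$, there is $c'\in\mathbb R^3$ such that

- $\|c'\|_1=1$, and each $c'_j$ is zero or has the sign of $c_j$;
- $\mathbb P_x\big(\operatorname{sgn}(c\cdot\mathbf a)\ne\operatorname{sgn}(c'\cdot\mathbf b),\ |c'\cdot\mathbf b|\ge\omega\big)\le\omega$.

In particular, $c'_j=0$ whenever $c_j=0$.

**Lemma 2.** *There is a constant $C'$, depending only on $K$, such that if (1) holds with $(\omega,C')$ in place of $(\delta,C)$, then a random triple is $\omega$-separable with probability at least $1-\omega$.*

*Proof.* Fix $c$, with support $J$, and let $v=\sum_jc_j\lambda_j$. Put $\sigma(x)=\operatorname{sgn}a(x,v)$, which is almost surely nonzero, and define
$$Y(x)=\sigma(x)\big(\operatorname{sgn}(c_j)\,b(x,\lambda_j)\big)_{j\in J}.$$
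For three independent data points, let $\mathcal B$ be the event that the convex hull of $Y(x_1),Y(x_2),Y(x_3)$ meets the orthant $\mathcal O=(-\infty,-\omega]^J$.

*The event $\mathcal B$ is rare.* Take the decomposition of Lemma 1 with $\rho=\omega^{11}$, independently of the data. Conditioning on the $x_i$ and using $f_i=f(x_i)$ gives
$$\mathbb P(\mathcal B)\le\rho+\mathbb P(\mathcal A\cap\mathcal B)/p.\tag{4}$$
Let $\gamma=\rho p/k$. Let $E$ be the span of all the $g_j$ and $g(\xi_l)$. It is independent of the data and has dimension $D\le k+3$. Outside an event of probability $O(k\varepsilon+k\gamma)$, we have for all $i,l$
$$\operatorname{sgn}a(x_i,\xi_l)=\operatorname{sgn}b(x_i,\xi_l),\qquad |b(x_i,\xi_l)|\ge\gamma,\qquad|\Pi_Ex_i|\le1/\gamma.\tag{5}$$

Consider the random cone
$$\mathcal C=\big\{x:\ w_l\,b(x,\xi_l)>0\text{ for all }l,\quad c_j\,b(x,\lambda_j)<0\text{ for all }j\in J\big\}.$$
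Linearity of $a$ in the code gives $\sum_lw_la(x,\xi_l)=\sum_jc_ja(x,\lambda_j)$. At every point of $\mathcal C$, the two views must therefore disagree on one of these codes. Each of them is distributed as $\lambda$, so
$$\mathbb E\,\mathbb P_x(\mathcal C)\le(k+3)\varepsilon.\tag{6}$$

Suppose now that $\mathcal A$, $\mathcal B$, and (5) hold. The convex weights $\pi_i$ witnessing $\mathcal B$ give a point $y=\sum_i\pi_i\sigma(x_i)\Pi_Ex_i$ with
$$|y|\le1/\gamma,\qquad \operatorname{sgn}(w_l)\langle y,g(\xi_l)\rangle\ge\gamma,\qquad\operatorname{sgn}(c_j)\langle y,g_j\rangle\le-\omega\le-\gamma .$$
Thus $\mathcal C\cap E$ contains the open ball with center $\gamma y/(2K)$ and radius $\gamma^2/(2K)$. This ball lies within distance $1/K$ of the origin. The unit ball of $\mathbb R^D$ has volume at least $D^{-D}$, so Assumption A gives
$$\mathbb P_x(\mathcal C)\ge\nu:=\Big(\frac{\gamma^2}{2K^2(k+3)}\Big)^{k+3}.$$
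By the bounds on $k$ and $p$, a suitable $C'$ ensures $\varepsilon\le\gamma\nu$ in both cases. Markov's inequality and (6) then give $\mathbb P(\mathcal A\cap\mathcal B)=O(k\gamma)$. By (4), $\mathbb P(\mathcal B)=O(\rho)$.

*From three points to most points.* By the $\varepsilon$-net theorem [22], a sample of size $m=O(\omega^{-2})$ from any distribution on $\mathbb R^J$ meets every closed halfspace of mass greater than $\omega$, with probability at least $3/4$.

Outside a set of code triples of probability $O(\rho m^3)=O(\omega^5)$, the conditional probability of $\mathcal B$ is at most $1/(4m^3)$. Fix a triple outside this set. There is then a sample of $m$ values of $Y$ that has the net property and in which no three points have a convex hull meeting $\mathcal O$.

The hull of the whole sample also misses $\mathcal O$. Otherwise, move from a common point in the direction $(-1,\dots,-1)$ to the boundary of the hull. The resulting point lies in $\mathcal O$ and, by Carathéodory's theorem, is a convex combination of at most three sample points.

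The minimax theorem now gives a probability vector $u$ on $J$ with $u\cdot Y>-\omega$ throughout the sample. The net property gives $\mathbb P_x(u\cdot Y\le-\omega)\le\omega$. Take $c'_j=\operatorname{sgn}(c_j)u_j$ on $J$ and zero elsewhere. A union bound over the $O(\omega^{-3})$ choices of $c$ completes the proof. ∎

### 4.3 From signs to ratios

If the matrix $(g_0,g_1,g_2)$ has three singular values, all at least $\tau$, then Assumption A implies
$$\mathbf b\text{ has density at least }K^{-3}\text{ on the ball of radius }\tau/K.\tag{7}$$

**Lemma 3.** *Let $H$ be a large integer. Fix an $H^{-80}$-separable triple for which the three singular values of $(g_0,g_1,g_2)$ are at least $1/H$. Suppose that*
$$\mathbb P_x\big(a_j/a_0>1/H,\ b_j/b_0\le H\big)\ge1/H\qquad(j=1,2).\tag{8}$$
*Then there are $j\in\{1,2\}$ and $\kappa\in\mathbb R$ such that, outside a set of data points of probability $1/H$,*
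$$|a_j/a_0|\le H\quad\Longrightarrow\quad\Big|\frac{b_j}{b_0}-\kappa\frac{a_j}{a_0}\Big|\le\frac{1+|\kappa|}{H}.$$

*Proof.* Call $x$ *good* if $\operatorname{sgn}(c\cdot\mathbf a)=\operatorname{sgn}(c'\cdot\mathbf b)\ne0$ for every nonzero integer vector with $\|c\|_\infty\le2H^2$. There are $O(H^6)$ such vectors, and each $c'\cdot\mathbf b$ has density $O(H)$. So $x$ is good except with probability $H^{-72}$.

For good $x$, put
$$\alpha=a_1/a_0,\qquad\beta=a_2/a_0,\qquad s=b_1/b_0,\qquad t=b_2/b_0,$$
and call $(s,t)$ a good point. Let $\eta=H^{-10}$ and $R=H^{14}$. By (7), any open disk of radius $\eta$ centered within distance $R$ of the origin contains $(b_1/b_0,b_2/b_0)$ with probability $\Omega(\eta^2(HR)^{-3})=\Omega(H^{-65})$. Every such disk therefore contains a good point.

For good $x$, the scores $a_0$ and $b_0$ have the same sign. The vectors $c=(-m,H,0)$, $(-i,0,H)$, and $(-m,H,H)$ thus give the following descriptions on the good set, for integers $|m|\le H^2+2$ and $i\in\{0,1\}$.

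- $\alpha-m/H$ has the sign of $s-s_m$, for some $s_m\in[-\infty,\infty]$, with $s_0=0$.
- $\beta-i/H$ has the sign of $t-t_i$, for some $t_i\in[-\infty,\infty]$, with $t_0=0$.
- $\alpha+\beta-m/H$ has the sign of an affine function $\Phi_m(s,t)$.

By (8), $t_1\le H$. There is a good point with $-1<t<0$, so also $t_1\ge-1$.

We may write $\Phi_0=\theta_1s+\theta_2t$, where $\theta$ is a unit vector with nonnegative entries. Exchanging $\lambda_1$ and $\lambda_2$ if necessary, assume $\theta_1\ge\theta_2$. Put $\Delta=t_1\theta_2/\theta_1$, so that $|\Delta|\le H$. We claim that
$$|m|\le H^2,\quad|s_m|\le2H^3\qquad\Longrightarrow\qquad s_{m\pm1}=s_m\pm\Delta+O(\eta).\tag{9}$$

Let $\{i,i'\}=\{0,1\}$. A good point just above and to the right of $(s_m,t_i)$ has $\alpha+\beta>(m+i)/H$. One just below and to the left has the opposite inequality. So $\Phi_{m+i}$ is nonconstant, and its zero line passes within $3\eta$ of $(s_m,t_i)$. Let $\theta'$ be its unit gradient.

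The sets $\{\Phi_{m+i}>0\}$ and $\{\Phi_0>0\}$ are nested on good points, and both zero lines pass within $3H^3$ of the origin. This forces $|\theta'-\theta|\le8H^3/R$. Otherwise, good points near $\pm R(\theta'-\theta)/|\theta'-\theta|$ would violate both possible inclusions.

Consequently, the zero line of $\Phi_{m+i}$ crosses the line $t=t_{i'}$ at
$$s^*=s_m+(\theta_2/\theta_1)(t_i-t_{i'})+O(\eta).$$
A good point within $\eta$ of $(s^*+10\eta,\,t_{i'}-\eta)$ has $\alpha+\beta>(m+i)/H$ and $\beta<i'/H$. Hence it has $\alpha>(m+i-i')/H$. A good point within $\eta$ of $(s^*-10\eta,\,t_{i'}+\eta)$ satisfies the reverse inequalities. Thus $|s_{m+i-i'}-s^*|\le11\eta$, which proves (9).

Induction in both directions from $s_0=0$ gives $|s_m-m\Delta|\le H^{-7}$ for $|m|\le H^2+1$. If $x$ is good and $|\alpha|\le H$, choose $m$ with $m/H<\alpha<(m+1)/H$. Then $s_m<s<s_{m+1}$, so $|s-H\Delta\alpha|\le|\Delta|+H^{-7}$. Take $\kappa=H\Delta$. ∎

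### 4.4 Proof of Theorem 1

Set $T=\lceil\delta^{-100}\rceil$, $H=T^{100}$, and $\omega=H^{-80}$. Choose $C$ so that Lemma 2 applies and $\varepsilon\le\omega$. Assume that (ii) fails.

*Step 1: independent classifiers.* For any subspace $E$ of dimension at most two, the rule $\operatorname{sgn}\langle x,\Pi_Eg(\lambda)\rangle$ is planar. By (2),
$$\delta<\varepsilon+4K\delta^{3/2}+\mathbb P\big(|g(\lambda)-\Pi_Eg(\lambda)|>\delta^3\big).$$
The last probability is therefore at least $\delta/2$. Apply this first to the span of $g_0$ and then to the span of $g_0,g_1$. With probability at least $\delta^2/4$, the vectors $g_0,g_1,g_2$ span a volume of at least $\delta^6$. Their three singular values are then at least $\delta^7$.

*Step 2: a reference label.* Call $(x,\lambda)$ *ordinary* if $a$ and $b$ have the same sign there and $|a|,|b|\in[1/T,T]$. This fails with probability $O(1/T)$. Call $\lambda$ *typical* if it fails with conditional probability at most $T^{-1/2}$. A code is typical except with probability $O(T^{-1/2})$.

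With probability at least $\delta^2/8$, a triple is $\omega$-separable, consists of typical codes, and has the property in Step 1. Fix such a triple. By (7), the data points that have all $b_j>0$ and are ordinary with all three codes have probability at least
$$\Omega(\delta^{21})-3T^{-1/2}\ge2/H .$$
At these points, all ratios $a_j/a_0$ and $b_j/b_0$ lie in $[T^{-2},T^2]$. So Lemma 3 applies. Evaluating its conclusion at one of these points shows that $|\kappa|\ge T^{-5}$.

Divide that conclusion by $\kappa$. We obtain a number $q$ with $|q|\le T^5$ such that, outside a set of data points of probability $1/H$,
$$|a_j/a_0|\le H\quad\Longrightarrow\quad|a_j/a_0-q\,b_j/b_0|\le T^6/H.\tag{10}$$
There is enough slack to take $q$ rational, so it can be chosen measurably.

The pairs $(\lambda_0,\lambda_1)$ and $(\lambda_0,\lambda_2)$ have the same law. By averaging, we can fix a typical $\lambda_0$ and a set $S$ of codes with $\mathbb P(S)\ge\delta^2/16$, such that (10) holds for every $\lambda_j=\lambda\in S$ with some $q=q(\lambda)$.

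*Step 3: regression.* Let $X$ be the set of data points that are ordinary with $\lambda_0$. On $X\times S$, define
$$F(x)=\frac{b(x,\lambda_0)}{a(x,\lambda_0)}f(x),\qquad G(\lambda)=q(\lambda)g(\lambda),\qquad r(x,\lambda)=\langle F(x),\lambda\rangle-\langle x,G(\lambda)\rangle,$$
and set $r=0$ elsewhere. Note that $F(x)$ is a positive multiple of $f(x)$, with $T^{-2}\le|F(x)|\le T^2$.

We have $\mathbb Er^2=O(T^{10})$. By (10), $|r|\le T^7/H$ except with probability at most $1/H+\mathbb P(|a|>H/T)\le2/H$. Hölder's inequality gives
$$\mathbb E|r|^{3/2}\le(T^7/H)^{3/2}+(2/H)^{1/4}\,O(T^{15/2})\le T^{-16}.$$
So $\mathbb E_\lambda|r|^{3/2}\le T^{-15}$ outside a set of data points of probability $1/T$.

Let $\Sigma=\mathbb E[\mathbf 1_S\lambda\lambda^\top]$. For unit $u$, at most half of the mass of $S$ has $|\langle\lambda,u\rangle|\le\mathbb P(S)/4$. Hence $\Sigma\succeq\mathbb P(S)^3I/32$. Define
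$$V=\Sigma^{-1}\,\mathbb E\big[\mathbf 1_S\,\lambda\,G(\lambda)^\top\big].$$
For $x\in X$, we have $F(x)-Vx=\Sigma^{-1}\mathbb E_\lambda[\lambda\,r(x,\lambda)]$. Apply Hölder's inequality in each direction, using the third-moment bound on $\lambda$. Except on a set of data points of probability $T^{-1/2}+T^{-1}$,
$$|F(x)-Vx|\le O(\delta^{-6})\big(\mathbb E_\lambda|r|^{3/2}\big)^{2/3}\le T^{-9}.$$
For these points, $Vx\ne0$ and $\big|f(x)-Vx/|Vx|\big|\le2T^{-7}$. Together with (2), this proves (i). ∎

**Remark.** The exponent $C$ in case B1 cannot be less than $2$. Take standard Gaussians $x\in\mathbb R^3$ and $\lambda\in\mathbb R^2$. Let $g(\lambda)$ be proportional to $(\cos\phi,\sin\phi,s\sin3\phi)$, where $\phi$ is the angle of $\lambda$ and $s$ is small. If $|(x_1,x_2)|>4s|x_3|$, then $b(x,\cdot)$ changes sign at exactly two opposite angles. So a suitable $f$ gives $\varepsilon=O(s^2)$. On the other hand, the three coordinate functions are orthogonal, so $g(\lambda)$ has mean distance $\Omega(s)$ from every plane. Every planar rule therefore has error $\Omega(s)$, and when $n=2$ every bilinear rule is planar.

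## 5 Consequences for learning

The experiments in [1] ask which unseen labels a learned rule can handle and how many labels must be seen. We consider these questions under Assumptions A and B, without assuming that $y^\star$ is bilinear.

### 5.1 The error on unseen labels

Draw $M$ data points and $L$ codes independently. Annotate all $ML$ pairs by $y^\star$, flipping each annotation independently with probability $p_0<1/2$. Let $\widehat h$ minimize the training error among bilinear rules with $V\ne0$.

**Corollary 2.** *Suppose that the two views approximate $y^\star$ with errors whose sum satisfies the bound in (1), and that $y^\star$ is farther than $2\delta$ from every planar rule. Then*
$$\mathbb E\operatorname{dist}(\widehat h,y^\star)\le2\delta+O\!\left(\frac{\sqrt{d/M}+\sqrt{n/L}}{1-2p_0}\right).$$

*Proof.* The sum of the two errors is at most $\delta$. Thus (ii) is excluded, and some bilinear rule is within $2\delta$ of $y^\star$.

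For the estimation error, we use the decomposition of [1]. First replace the expectation over data by its sample average, holding the code and the flip fixed. Then replace the expectation over codes and flips by its sample average, holding each data point fixed. The two steps involve halfspaces in $\mathbb R^d$ and $\mathbb R^n$, respectively. A class of VC dimension $D$ has expected uniform deviation $O(\sqrt{D/m})$ on $m$ independent examples [23]. The expected uniform deviation of the training error is therefore $O(\sqrt{d/M}+\sqrt{n/L})$. Finally, the noisy risk of a rule $h$ is $p_0+(1-2p_0)\operatorname{dist}(h,y^\star)$. ∎

Part (i) of Theorem 1 also reaches beyond the training vocabulary. Consider any new distribution of codes, independent of the data, whose one-dimensional marginals have densities and second moments at most $K$. By the argument for (2), the same matrix $V$ agrees with the code view on the new codes up to error $\delta+4K\sqrt\delta$. No density ratio between the two vocabularies is needed. If the code view remains accurate on the new labels, then they too have accurate linear classifiers, namely $V^\top\lambda$.

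### 5.2 The number of seen labels

In the planar example of Section 3.2, no finite set of labels determines the function $\psi$. Outside the planar case, exact views leave no such freedom.

**Corollary 3.** *Suppose that both views equal $y^\star$ almost surely, and that no subspace of dimension at most two contains $g(\lambda)$ almost surely. Then $y^\star=\operatorname{sgn}\langle Vx,\lambda\rangle$ almost surely, for some $V$. With probability one over $2n-1$ random labels, every matrix with zero population error on these labels is a positive multiple of $V$.*

*Proof.* Apply Theorem 1 with $\delta\to0$. By Assumption A, halfspaces at angle $\theta$ disagree with probability $\Omega(\theta)$. If (ii) held along a sequence, compactness of the set of planes would put $g(\lambda)$ in one plane almost surely. Hence (i) holds for all small $\delta$. A limit $V$ of the normalized matrices represents $y^\star$, because $\langle Vx,\lambda\rangle\ne0$ almost surely. Its rank is at least three.

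A matrix $W$ has zero error on a label only if $W^\top\lambda$ is a positive multiple of $V^\top\lambda$. Dropping positivity gives a linear constraint on $W$. After $n$ random labels, the solution space has dimension at most $n$.

If $W^\top\lambda$ is parallel to $V^\top\lambda$ for all $\lambda$, then $W$ is a multiple of $V$. To see this, compare the multipliers at $\lambda$, $\lambda'$, and $\lambda+\lambda'$ when $V^\top\lambda$ and $V^\top\lambda'$ are independent. For any other $W$, parallelism holds only on a proper algebraic set, which has probability zero. Each further label therefore lowers the dimension of the solution space almost surely, until it equals one. ∎

## 6 Conclusion

For regular data and independent smoothed or centered log-concave codes, the bilinear model of infinite-label learning follows from approximate linear separability through the origin in each argument separately. Planar rules are the only exception, and the approximation does not deteriorate with the dimensions. This supplies a bound on the approximation error to accompany the estimation bound of [1].We have not proved a polynomial bound for all log-concave codes, and the best exponent is open even for Gaussians. Classifiers with intercepts, unsmoothed discrete codes, and errors measured relative to the frequency of rare labels also remain to be treated.

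## Supplementary material: Lemma 1 for log-concave codes

Independent codes conditioned on their sum are exchangeable, so each has conditional mean equal to their average. Log-concavity then lets them all be close to that average in a few prescribed directions. This argument needs equal coefficients. We first reduce to that case by writing $c$ in base $-2$.

**The decomposition.** Every integer of magnitude at most $1/\rho$ has an expansion in base $-2$ with $O(\ell)$ digits in $\{0,1\}$. Hence
$$v=\sum_{q=0}^m(-2)^qD_q,\qquad1\le m=O(\ell),$$
where each $D_q$ is the sum of a subset of $\lambda_0,\lambda_1,\lambda_2$.

Let $N=\lceil C_1\ell\rceil$, with $C_1$ a large absolute constant. For $1\le q\le m$, let $Z_q$ and $Z'_q$ each be a sum of $N$ fresh independent codes. Set both to zero for $q=0$ and $q=m+1$. For $0\le q\le m$, define
$$U_q=D_q+Z_q+Z_{q+1}+Z'_{q+1},\qquad U'_q=D_q+Z'_q+Z_{q+1}+Z'_{q+1}.$$
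Since $(-2)^q+2(-2)^{q-1}=0$, the fresh codes cancel:
$$v=\tfrac12\sum_{q=0}^m(-2)^q(U_q+U'_q).\tag{11}$$

Each of $U_q,U'_q$ is a sum of $n_q$ independent codes, where $1\le n_q\le3N+3$. For each of these sums, draw a new list of $n_q$ codes from the law of $n_q$ independent codes conditioned to have that sum. Given everything drawn before, the lists are drawn independently.

The members of the lists are the $\xi_l$. Those at level $q$ receive weight $(-2)^q/2$. Each is distributed as $\lambda$, their weighted sum is $v$ by (11), and their number is $k=O(\ell^2)$.

**Aligning the sums.** Now fix $f_1,f_2,f_3$ and the projection $\Pi$ onto their span. Let $B=\sum_j|\Pi\lambda_j|$. Except with probability $\rho/2$, inequality (3) holds and $B=O(\ell)$, by the exponential tail bound. Condition on such a triple of codes.

Put $t=\Pi v/(2^{m+1}-1)$, and define
$$\zeta_0=\zeta_{m+1}=0,\qquad\zeta_{q+1}=\tfrac12\big((-1)^qt-\Pi D_q-\zeta_q\big)\quad(0\le q<m).$$
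Both $|t|$ and $|\Pi D_q|$ are at most $B$, so induction gives $|\zeta_q|\le2B$. Moreover,
$$\Pi D_q+\zeta_q+2\zeta_{q+1}=(-1)^qt\qquad(0\le q\le m).\tag{12}$$
For $q<m$ this is the definition. It follows for $q=m$ because the two sides, summed over $q$ with weights $(-2)^q$, both give $\Pi v$.

Let $\eta=\rho2^{-m}/200$. By (3), $|\langle f_i,t\rangle|>4\eta$ for all $i$. Choose $C_1$ so that $|\zeta_q|/N\le1/18$.

Let $\mathcal E_1$ be the event that, for every $q$, each fresh summand of $Z_q$ and $Z'_q$ has projection within $\eta/N$ of $\zeta_q/N$. There are $2mN=O(\ell^2)$ independent summands. By the density lower bound near the origin, each satisfies its condition with probability $\Omega((\eta/N)^3)$. So the conditional probability of $\mathcal E_1$ is at least a fixed number $p_1=\exp(-O(\ell^3))$. On $\mathcal E_1$, equation (12) shows that $\Pi U_q$ and $\Pi U'_q$ are within $3\eta$ of $(-1)^qt$.

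**Aligning the summands.** Consider one list, with sum $U$ and length $n_q$. Its conditional law given $U$ is log-concave and invariant under permutations. Let $W$ be the vector of the projections of its members. Conditionally on $U$, this is a log-concave vector in dimension at most $3n_q$, and each of its blocks has mean $\Pi U/n_q$.

Summed over all lists, the traces of the conditional covariances have expectation at most $3k$. Let $\mathcal E_2$ be the event that this sum is at most
$$Q^2=\frac{12k}{\rho p_1}=\exp(O(\ell^3)).$$
By Markov's inequality, $\mathcal E_2$ fails with unconditional probability at most $\rho p_1/4$.

On $\mathcal E_2$, each centered $W$ is the image of an isotropic log-concave vector of dimension $D\le3n_q$ under a linear map of norm at most $Q$. If $D=0$, then $W$ equals its conditional mean. Otherwise, the density lower bound shows that $W$ is within $\eta/n_q$ of that mean with conditional probability at least
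$$\Big(\frac{\eta}{256\,D\,n_qQ}\Big)^{D}\ge\exp(-O(\ell^4)).$$
There are $O(\ell)$ conditionally independent lists. On $\mathcal E_2$, they all have this property with conditional probability at least $p_2=\exp(-O(\ell^5))$.

When they do and $\mathcal E_1$ holds, every $\xi_l$ at level $q$ satisfies
$$|n_q\Pi\xi_l-(-1)^qt|\le4\eta .$$
Its weight has sign $(-1)^q$, and $t$ is a positive multiple of $\Pi v$. Hence $\mathcal A$ holds. For every event $\mathcal B$ determined by the original three codes, we conclude that
$$\mathbb P(\mathcal A\cap\mathcal B)\ge p_2\Big(p_1\big(\mathbb P(\mathcal B)-\rho/2\big)-\rho p_1/4\Big)\ge p_1p_2\big(\mathbb P(\mathcal B)-\rho\big).$$
This proves Lemma 1 in case B2, with $p=p_1p_2=\exp(-O(\ell^5))$. ∎
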